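\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Sym}[1]{{\rm Sym}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp Gain Conditions for the Multivariable Super-Twisting Algorithm with an Uncertain Input Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariable generalized Super-Twisting algorithm (MGSTA) is studied for systems whose input matrix and perturbations are uncertain and depend on time and state. Moreno, R\'ios, Ovalle and Fridman proved that stabilizing gains exist if the input uncertainty is small enough. We remove this restriction. Explicit constant gains give global finite-time stability whenever the input matrix, normalized by its nominal value, is bounded and has symmetric part at least $gI$, $g>0$. For two or more inputs and a matched perturbation whose rate is at most $\delta_2$ times the norm of the integrated nonlinearity, the gains that work for all such matrices are determined exactly, up to a boundary curve: $k_2>\delta_2$ and $gk_1^2>k_2+\delta_2$. For the classical unit-vector algorithm, which has no linear terms, the last bound is multiplied by exactly $9/10$. With linear terms, the exact threshold is also found for relative input uncertainty of norm at most $2/3$.
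\end{abstract}
\begin{IEEEkeywords}
Sliding-mode control, Super-Twisting algorithm, Uncertain input matrix, Gain conditions.
\end{IEEEkeywords}

\section{Introduction}
The Super-Twisting algorithm (STA) \cite{levant} rejects Lipschitz perturbations in finite time with a continuous control. Its scalar theory is well developed. Strict Lyapunov functions are given in \cite{osorio}, tight gain conditions in \cite{seeber1,seeber2}, and state-dependent perturbations and control coefficients are treated in \cite{castillo}.

The unit-vector STA for several inputs was introduced in \cite{edwards} and generalized in \cite{lopez}. An uncertain, constant, symmetric positive definite input matrix is allowed in \cite{vidal}, and the sensitivity of the algorithm to asymmetry is the subject of \cite{fragility}. Moreno, R\'ios, Ovalle and Fridman \cite{source} admitted an input matrix and perturbations that depend on time and state. Their theorem provides gains for perturbations of any size, provided that the input uncertainty satisfies a smallness inequality. Later work has concentrated on full-matrix gains. A passivity-based design with componentwise nonlinearities is given in \cite{mathey}. For constant matrices in a polytope, linear matrix inequalities are derived in \cite{geromel1,geromel2} and tightened in \cite{householder}.

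These multivariable designs rest on sufficient conditions. To our knowledge, two questions about the MGSTA with scalar gains remain open:
\begin{enumerate}
\item Is a positive definite symmetric part enough, or must a varying input uncertainty also be small?
\item Which gains stabilize all systems in the uncertainty class?
\end{enumerate}
For \emph{linear} PI control the second question was recently answered by Zhao \cite{zhao}. If there are at least two inputs, the state Jacobian has norm at most $L$ and the input Jacobian has symmetric part at least $gI$, then the exact region is $k_i+Lk_p<gk_p^2$. That result rests on a quadratic Lyapunov function and concerns exponential regulation.

This paper answers the first question, and answers the second for matched perturbations. In the notation of Section \ref{sec:PS}, the contributions are as follows.
\begin{itemize}
\item Explicit stabilizing gains exist whenever the normalized input matrix $H$ is bounded and $\Sym{H}\ge gI>0$, for all perturbations considered in \cite{source} (Theorem \ref{T:main}). Every plant covered by the theorem of \cite{source} is included. The nominal input matrix is inverted in both terms of the control, so the controller coincides with that of \cite{source} when this matrix is the identity.
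\item For $n\ge2$ and $\delta_1=\delta_3=0$, the resulting conditions $k_2>\delta_2$, $gk_1^2>k_2+\delta_2$ cannot be improved (Theorem \ref{T:nec}).
\item In the same setting, the classical unit-vector STA has the exact threshold $gk_1^2=\frac{9}{10}(k_2+\delta_2)$ (Theorem \ref{T:pure}).
\item If moreover $\|H-I\|\le\rho$ and linear terms are present, the threshold for $k_1$ is found exactly for $\rho\le2/3$, and within a factor $1.21$ for every $\rho<1$ (Theorem \ref{T:ball}).
\end{itemize}
Gains lying exactly on a threshold for $k_1$ are not classified.

The Lyapunov function for Theorem \ref{T:main} is of a known type. It is built on a Fenchel--Young gap, as are those used for differentiators in \cite{cruz} and for abstract homogeneous chains in \cite{aldana}. Theorem \ref{T:ball} uses a quadratic form of the kind employed in \cite{osorio,source}, with multipliers as in the circle criterion \cite{khalil}. The main new tools are a sharp vector inequality (Lemmas \ref{L:alg} and \ref{L:key}), and the Lyapunov function and periodic orbit behind the constant $9/10$.

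Section \ref{sec:ME} gives a motivating example, and Section \ref{sec:PS} formulates the problem. The results are stated in Section \ref{sec:MR} and applied in Section \ref{sec:EX}. Section \ref{sec:CR} concludes, and the Appendix contains the proofs.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Sym{M}=(M+M^T)/2$. In counterexamples $\R^2$ is identified with $\mathbb{C}$. Multiplication by $h\in\mathbb{C}$ is then a real matrix with norm $|h|$ and symmetric part $({\rm Re}\,h)I$.

\section{Motivation Example}\label{sec:ME}
Consider the position error $x\in\R^2$ of a velocity-controlled omnidirectional vehicle whose heading is known only up to an error $\theta(t)$:
\begin{equation}\label{eq:veh}
\dot x=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}\big(u+d(t)\big),\qquad |\theta(t)|\le\bar\theta,\quad\|\dot d(t)\|\le L .
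\end{equation}
Nothing is known about the rate of $\theta$. If $\bar\theta<90^\circ$, every velocity command has a positive component in the intended direction, so one expects suitable gains to exist. However, with the identity as nominal matrix and the usual square-root nonlinearity, the condition of \cite{source} fails once $\bar\theta\ge43^\circ$ (see Section \ref{sec:EX}). The designs of \cite{vidal,geromel1,geromel2,householder} require a constant matrix.

\section{Problem Statement}\label{sec:PS}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(t,x)+G(t,x)u,\qquad G=HG_0,\quad H=I+\Delta_G,
\end{equation}
with $x,u\in\R^n$. The matrix $G_0(t,x)$ is known and invertible, while $H(t,x)$ and $f$ are uncertain. The MGSTA is
\begin{equation}\label{eq:ctrl}
u=G_0^{-1}\left[-k_1\phi_1(x)+v\right],\qquad\dot v=-k_2\phi_2(x),
\end{equation}
where $k_1,k_2>0$ and
\[
\phi_1(x)=(\alpha\|x\|^{-p}+\beta)x,\qquad\phi_2(x)=c(x)\phi_1(x),\qquad c(x)=\alpha(1-p)\|x\|^{-p}+\beta .
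\]
Here $\phi_1(0)=0$, $\alpha>0$ and $p\in(0,\frac12]$. We take $\beta>0$, except in Theorem \ref{T:pure}. The coefficient $b$ of \cite{source} is absorbed in $v$ and $k_2$. For $x\ne0$ let
\begin{equation}\label{eq:mu}
\mu(x)=\frac{c(x)}{\alpha\|x\|^{-p}+\beta}\in[1-p,1),\qquad
\J(x)=\frac1{c}\frac{\partial\phi_1}{\partial x}=I+\Big(\frac1\mu-1\Big)\Pi,\qquad\Pi=I-\frac{xx^T}{\|x\|^2}.
\end{equation}
Thus $\J$ is symmetric with spectrum in $[1,2]$.

The perturbation has the structure used in \cite{source}: $f=\Delta_1\phi_1+f_2$, where $\frac{d}{dt}[H^{-1}f_2]=\Delta_2\phi_2+\Delta_3\dot x$ along trajectories. With $z=v+H^{-1}f_2$, the closed loop is
\begin{subequations}\label{eq:cl}
\begin{align}
\dot x&=-H\big(k_1\phi_1(x)-z\big)+\Delta_1\phi_1(x),\label{eq:cl1}\\
\dot z&=-k_2\phi_2(x)+\Delta_2\phi_2(x)+\Delta_3\dot x .\label{eq:cl2}
\end{align}
\end{subequations}

\begin{assumption}\label{A:1}
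Along trajectories, $H,\Delta_1,\Delta_2,\Delta_3$ are bounded measurable functions of time, and:
\begin{enumerate}
\item $\Sym{H}\ge gI$ for a known $g>0$;
\item $\|\Delta_i\|\le\delta_i$, $i=1,2,3$, for known $\delta_i\ge0$;
\item if $\delta_3>0$, then $\|H\|\le\bar h$ for a known $\bar h$.
\end{enumerate}
\end{assumption}

A solution is a locally absolutely continuous pair $(x,z)$ that satisfies \eqref{eq:cl1} for almost all $t$, and \eqref{eq:cl2} for almost all $t$ with $x(t)\ne0$. The estimates used below survive convexification of the right-hand side, so they also apply to Filippov solutions.

The closed loop is called \emph{robustly finite-time stable} (RFTS) if the following holds uniformly over the admissible uncertainties. The origin is Lyapunov stable, and all solutions starting in a given bounded set stay in a bounded set and vanish after a common finite time. As in \cite{source}, this is a property of the family \eqref{eq:cl}. The term $H^{-1}f_2$ is restricted only through its derivative, and it may have memory.

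\begin{rem}\label{R:source}
Besides the bounds on the $\Delta_i$, the theorem of \cite{source} uses constants $g_m,\gamma_1>0$ and $\gamma_3,\gamma_4,\gamma_5\ge0$ with
\[
G+G^T\ge g_mI,\quad2\Sym{\J H}\ge\gamma_1I,\quad\|\J G\|^2\le\gamma_3,\quad2\Sym{\Delta_G\J G}\le\gamma_4I,\quad\|\Delta_G\|^2\le\gamma_5,
\]
and it requires
\begin{equation}\label{eq:old}
\gamma_1g_m>\gamma_4+2\sqrt{\gamma_3\gamma_5}.
\end{equation}
These hypotheses imply Assumption \ref{A:1}. Indeed, $\|\J G\|\ge\|\J\|g_m/2$, so \eqref{eq:old} gives
\begin{equation}\label{eq:oldcons}
\|\J\|\,\|H-I\|<\gamma_1 .
\end{equation}
Let $e$ be a unit vector and $h=He$. The spectrum of $\J/\|\J\|$ lies in $[\frac12,1]$, so
\[
\|h-e\|<2e^T\J h/\|\J\|\le\tfrac32e^Th+\tfrac12\|h\| .
\]
If $e^Th\le\frac12$, then $\|h\|\le\|h-e\|$, and hence $1-e^Th\le\|h-e\|<3e^Th$. Thus $e^Th>\frac14$ in all cases, and one may take $g=\frac14$ and $\bar h=1+\sqrt{\gamma_5}$.
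\end{rem}

\begin{rem}
In \cite{source}, $G_0^{-1}$ multiplies only $v$. For that law and a general $G_0$, condition \eqref{eq:old} cannot simply be deleted. Take $n=2$, $f=0$, $H=\exp(-\ii\pi/3)$ and $G=\exp(\ii\pi/3)$. Then $\Sym{G}$ and $\Sym{\J H}$ are uniformly positive definite, the latter with determinant at least $\frac14$. Up to terms that are sublinear at infinity, the loop is $\dot x=-k_1\beta Gx+Hv$, $\dot v=-k_2\beta^2x$. Its eigenvalues are $\beta\tau\exp(\ii\pi/3)$, where $\tau^2+k_1\tau=k_2$, so one is unstable and one is stable. If $\zeta_u,\zeta_s$ are the modal coordinates, the derivative of $|\zeta_u|^2-|\zeta_s|^2$ exceeds a positive constant outside a ball. Hence there are unbounded solutions for all gains. This is the reason for the form of \eqref{eq:ctrl}.
\end{rem}

\section{Main Result}\label{sec:MR}
If $\delta_3=0$, let $\nu=0$ and $\bar\delta=\delta_2$. Otherwise let $\nu=\delta_3\bar h/\beta$ and $\bar\delta=\delta_2+\delta_1\delta_3/\beta$. In both cases write
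\[
k_+=k_2+\bar\delta,\qquad k_-=k_2-\bar\delta .
\]

\begin{theorem}\label{T:main}
Let $n\ge1$, $\alpha,\beta>0$, $p\in(0,\frac12]$, and let Assumption \ref{A:1} hold. If $k_->0$ and, for some $\eta>0$,
\begin{equation}\label{eq:gen}
gk_1^2>(1+\eta)(k_++2\nu k_1)+\frac{k_1^2\,[\delta_1+(1+2\eta)\nu]^2}{4\eta(1-p)k_-},
\end{equation}
then \eqref{eq:cl} is RFTS. Such gains exist for all values of $g,\bar h,\delta_1,\delta_2,\delta_3$. If $\delta_3=0$, the conditions reduce to
\begin{equation}\label{eq:suf}
k_2>\delta_2,\qquad gk_1^2>k_2+\delta_2+k_1\delta_1\sqrt{\frac{k_2+\delta_2}{(1-p)(k_2-\delta_2)}} .
\end{equation}
\end{theorem}

Neither \eqref{eq:old} nor any condition on $\J H$ is needed. When $\delta_3=0$, the gains do not depend on the size of $H$ or of its skew-symmetric part. The next theorem shows how little can be gained over \eqref{eq:suf}.

\begin{theorem}\label{T:nec}
Let $n\ge2$, $\alpha,\beta>0$, $p\in(0,\frac12]$ and $\delta_3=0$. Suppose that
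\begin{equation}\label{eq:nec}
k_2\le\delta_2\qquad\text{or}\qquad gk_1^2<k_2+\delta_2+k_1\delta_1 .
\end{equation}
Then there are constant matrices $H,\Delta_1,\Delta_2$ satisfying Assumption \ref{A:1}, with $\Sym{H}=gI$, for which \eqref{eq:cl} has a nonzero equilibrium or a periodic orbit.
\end{theorem}

Therefore, if $n\ge2$ and $\delta_1=\delta_3=0$, the set of robustly stabilizing gains is
\begin{equation}\label{eq:exact}
k_2>\delta_2,\qquad gk_1^2>k_2+\delta_2,
\end{equation}
together with, possibly, points of the curve $gk_1^2=k_2+\delta_2$. The region does not depend on $n,\alpha,\beta,p$, and an upper bound on $\Sym{H}$ does not enlarge it. For $\delta_1>0$ and $\delta_3=0$, the sufficient and the necessary condition differ only by the square root in \eqref{eq:suf}. For $\delta_2=0$, the threshold in \eqref{eq:nec} is the one found in \cite{zhao} for linear PI control. Remark \ref{R:h} in the Appendix shows that item 3) of Assumption \ref{A:1} cannot be omitted.

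The periodic orbits of Theorem \ref{T:nec} rely on the linear terms. Without these terms the threshold is lower. Take $\alpha=1$, $\beta=0$, $p=\frac12$ and $\delta_1=\delta_3=0$. With $\ell_1=k_1$, $\ell_2=k_2/2$ and $L=\delta_2/2$, the loop is the classical one:
\begin{equation}\label{eq:pure}
\dot x=H\Big(-\ell_1\frac{x}{\|x\|^{1/2}}+v+d(t)\Big),\qquad\dot v=-\ell_2\frac{x}{\|x\|},\qquad\|\dot d\|\le L .
\end{equation}

\begin{theorem}\label{T:pure}
Consider \eqref{eq:pure} with the state $(x,v+d)$, and with bounded $H$ satisfying $\Sym{H}\ge gI$, $g>0$. It is RFTS if
\begin{equation}\label{eq:95}
\ell_2>L,\qquad g\ell_1^2>\tfrac95(\ell_2+L).
\end{equation}
Conversely, let $n\ge2$. If $\ell_2\le L$ or $g\ell_1^2<\frac95(\ell_2+L)$, there are admissible smooth functions $H(t)$ and $d(t)$ for which a solution is nonzero and constant or periodic.
\end{theorem}

In terms of $k_1,k_2$, the second inequality of \eqref{eq:95} reads $gk_1^2>\frac9{10}(k_2+\delta_2)$.

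If $\Delta_G$ is known to be small in norm, smaller gains suffice. For $0<\rho<1$ and $k_2>\delta_2$, define
\[
\sigma_+=\sqrt{\frac{k_2+\delta_2}{1-\rho}},\qquad\sigma_-=\sqrt{\frac{k_2-\delta_2}{1+\rho}} .
\]

\begin{theorem}\label{T:ball}
Let $\alpha,\beta>0$, $p\in(0,\frac12]$, $\delta_1=\delta_3=0$ and $k_2>\delta_2$. Replace item 1) of Assumption \ref{A:1} by $\|H-I\|\le\rho$, where $0<\rho<1$.
\begin{enumerate}
\item If $n\ge2$ and $k_1<\sigma_+-\sigma_-$, then \eqref{eq:cl} has a periodic orbit for some admissible constant $H,\Delta_2$.
\item The loop is RFTS if $k_1>\sigma_+-\sigma_-$ and
\begin{equation}\label{eq:range}
\rho\,\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}<\frac{2(1-p)}{2-p}.
\end{equation}
Inequality \eqref{eq:range} holds whenever $\rho\le\frac23$. It also holds if $\delta_2=0$ and $\rho<\frac{2\sqrt2}{3}$.
\item The loop is RFTS if $k_1>\sigma_+$. If \eqref{eq:range} fails, then $\sigma_+\le\frac{1+\sqrt2}{2}(\sigma_+-\sigma_-)$.
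\end{enumerate}
\end{theorem}

The proofs are in the Appendix. Theorem \ref{T:main} gives the following tuning procedure.

\begin{alg}\label{A:tune}
\leavevmode
\begin{enumerate}
\item Fix $\alpha,\beta>0$ and $p\in(0,\frac12]$, and find the constants of Assumption \ref{A:1}.
\item If $\delta_3=0$, take any $k_2>\delta_2$ and then any $k_1$ satisfying \eqref{eq:suf}.
\item If $\delta_3>0$, take
\begin{equation}\label{eq:rule}
k_2>\bar\delta+\frac{(\delta_1+3\nu)^2}{g},\qquad k_1\ge\frac{8\nu}{g}+2\sqrt{\frac{k_2+\bar\delta}{g}} .
\end{equation}
\end{enumerate}
\end{alg}

\section{Examples}\label{sec:EX}
\subsection{An Academic Example}
The academic example of \cite{source} has $G_0=I$ and
\[
H=\begin{bmatrix}1&a(t)\\a(t)&1\end{bmatrix},\qquad|a(t)|\le\bar a .
\]
Condition \eqref{eq:old} is verified there numerically for $\bar a=0.23$. Theorem \ref{T:main} applies to the same controller for every $\bar a<1$, with $g=1-\bar a$ and $\bar h=1+\bar a$. This range is maximal, since for $a\equiv1$ and $f=0$ no control changes $x_1-x_2$.

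Let $\delta_1=\delta_3=0$, $\delta_2=1$ and $k_2=2$. For $\bar a=0.23$, Theorem \ref{T:main} admits $k_1\ge1.98$ and Theorem \ref{T:ball} admits $k_1\ge1.08$. For $\bar a=0.9$, Theorem \ref{T:main} admits $k_1\ge5.48$.

\subsection{The Motivation Example}
For \eqref{eq:veh} with $G_0=I$ and $p=\frac12$, we have $\|H-I\|=2\sin(|\theta|/2)$. Testing $2\Sym{\J H}\ge\gamma_1I$ on $x$ gives $\gamma_1\le2\cos\theta$, and $\|\J\|\to2$ as $x\to0$. By \eqref{eq:oldcons}, condition \eqref{eq:old} therefore forces $2\sin(\bar\theta/2)\le\cos\bar\theta$, which implies $\bar\theta<43^\circ$.

Theorems \ref{T:main} and \ref{T:pure} cover every $\bar\theta<90^\circ$, with $g=\cos\bar\theta$. For example, if $\bar\theta=80^\circ$, the gains $\ell_1=4.7\sqrt L$ and $\ell_2=1.1L$ satisfy \eqref{eq:95}. The customary scalar tuning $\ell_1=1.5\sqrt L$, $\ell_2=1.1L$ \cite{seeber1} violates \eqref{eq:95} even for $g=1$. It therefore fails for some bounded $H(t)$ with $\Sym{H}\ge I$.

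\section{Conclusions}\label{sec:CR}
The MGSTA \eqref{eq:ctrl} can be tuned for any bounded normalized input matrix with uniformly positive definite symmetric part, however fast that matrix varies. For $n\ge2$ and $\delta_1=\delta_3=0$, the gain threshold has been determined exactly, with and without linear terms. It remains open to find the exact region when $\delta_1$ or $\delta_3$ is positive, and to close the gap in Theorem \ref{T:ball} when \eqref{eq:range} fails.

\appendix
\section*{Proof of the Main Results}
Throughout, $\xi=\phi_1(x)$, $y=z/k_1$ and $w=\xi-y$. Let $\psi=\phi_1^{-1}$. The map $\psi$ preserves directions and satisfies $\|\psi(y)\|\le(\|y\|/\alpha)^{1/(1-p)}$. If $\beta>0$, it is Lipschitz with constant $1/\beta$, because $\phi_1(x)-\beta x$ is monotone.

\medskip
\textit{Two Inequalities:} The first lemma is purely algebraic.

\begin{lemma}\label{L:alg}
Let $e,e'$ be unit vectors, $0<\mu\le1$, $r,j>0$, and $Q=2jr\,e'-\mu e$. Suppose that one of the following holds:
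\begin{itemize}
\item[(a)] $|j-1|\le\sqrt{1-\mu}$;
\item[(b)] $j+r\le1$ and $(1-r)^2+2jr\ge\mu$;
\item[(c)] $r\ge2$ and $2r\le2jr\le r^2+1$.
\end{itemize}
Then $\|Q\|-Q^Te\le2\|e-re'\|^2$.
\end{lemma}
\begin{proof}
For any $\zeta>0$ we have $\|Q\|\le(\|Q\|^2+\zeta^4)/(2\zeta^2)$, and so $\|Q\|-Q^Te\le\|\zeta^2e-Q\|^2/(2\zeta^2)$. It suffices to find $\zeta$ with
\[
\|(\zeta^2+\mu)e-2jre'\|^2\le4\zeta^2\|e-re'\|^2 .
\]
Both sides are affine in $e^Te'\in[-1,1]$. It is thus enough to check the endpoints:
\begin{equation}\label{eq:ends}
|\zeta^2+\mu-2jr|\le2\zeta|1-r|,\qquad\zeta^2+\mu+2jr\le2\zeta(1+r).
\end{equation}
Let $P(\zeta)=\zeta^2-2(1-r)\zeta+\mu-2jr$. In case (a), $P(j)=(j-1)^2-(1-\mu)\le0$. In case (b), $P(1-r)\le0$ and $1-r\ge j$. In both cases $P$ has a root $\zeta\ge j$. For this root the first inequality in \eqref{eq:ends} is an equality, and
\[
\zeta^2+\mu+2jr=2\zeta(1-r)+4jr\le2\zeta(1+r).
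\]
In case (c) take $\zeta=r$. Then $-1\le r^2+\mu-2jr\le(r-1)^2$ and $r^2+\mu+2jr\le2r^2+2$. These bounds give \eqref{eq:ends} because $r\ge2$.
\end{proof}

\begin{lemma}\label{L:key}
For $x\ne0$, $y\in\R^n$ and $q=2\psi(y)-x$,
\begin{equation}\label{eq:key}
\|q\|\,\|\phi_2(x)\|-q^T\phi_2(x)\le2\|\phi_1(x)-y\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By continuity we may assume $y\ne0$. Put
\[
e=\frac{x}{\|x\|},\quad e'=\frac{y}{\|y\|},\quad r=\frac{\|y\|}{\|\xi\|},\quad X=\frac{\|\psi(y)\|}{\|x\|},\quad\vartheta=\frac{\alpha\|x\|^{1-p}}{\|\xi\|}\in(0,1].
\]
Then $r=\vartheta X^{1-p}+(1-\vartheta)X$. With $\mu=\mu(x)=1-p\vartheta$ we also have $\|x\|\|\phi_2\|=\mu\|\xi\|^2$. Hence $\|\phi_2\|q=\|\xi\|^2Q$, where $Q$ is as in Lemma \ref{L:alg} with $j=\mu X/r$. Since $\|\xi-y\|=\|\xi\|\|e-re'\|$, it remains to verify (a), (b) or (c). Write $\varepsilon^2=1-\mu=p\vartheta\in(0,\frac12]$, $\varepsilon>0$.

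Suppose that $j>1$. The weighted arithmetic--geometric mean inequality gives $r\ge X^\mu$. Since $0<1/\mu-1\le1$, concavity gives
\[
j\le\mu r^{1/\mu-1}\le1+\varepsilon^2(r-2).
\]
Thus $r>2$ and $j\le r/2$, so (c) holds. If $1-\varepsilon\le j\le1$, then (a) holds.

Suppose finally that $j<1-\varepsilon$, and let $\tau=\sqrt X$. The quotient $(X^{-p}-1)/p$ is nondecreasing in $p$, so
\[
1+\varepsilon<\frac\mu j=\frac rX=1+\varepsilon^2\,\frac{X^{-p}-1}{p}\le1+2\varepsilon^2\Big(\frac1\tau-1\Big).
\]
It follows that $\tau<\tau_0:=2\varepsilon/(1+2\varepsilon)$, and in particular $2\tau^2<1$. It also follows that $r\le\bar r:=\tau^2+2\varepsilon^2\tau(1-\tau)$. As $\bar r$ increases with $\tau$,
\[
r\le\bar r<\tau_0^2(1+\varepsilon)=\varepsilon\,\frac{4\varepsilon+4\varepsilon^2}{(1+2\varepsilon)^2}<\varepsilon .
\]
Therefore $j+r<1$. The arithmetic--geometric mean inequality gives $\bar r^2\ge8\varepsilon^2\tau^3(1-\tau)$. Using $jr=\mu\tau^2$, we obtain
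\begin{align*}
(1-r)^2+2jr-\mu&\ge(1-\bar r)^2-(1-\varepsilon^2)(1-2\tau^2)=\bar r^2+\varepsilon^2(1-4\tau+2\tau^2)\\
&\ge\varepsilon^2(1-2\tau)^2(1-2\tau^2)\ge0 .
\end{align*}
So (b) holds.
\end{proof}

The lemmas are used as follows. Let $k_-\ge0$ and $\|d\|\le\bar\delta\|\phi_2\|$. For every vector $q$,
\begin{equation}\label{eq:split}
q^T(-k_2\phi_2+d)\le\frac{k_+}2\big(\|q\|\|\phi_2\|-q^T\phi_2\big)-\frac{k_-}2\big(\|q\|\|\phi_2\|+q^T\phi_2\big)\le\frac{k_+}2\big(\|q\|\|\phi_2\|-q^T\phi_2\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:xterm}
x^T(-k_2\phi_2+d)\le-k_-\|x\|\|\phi_2\|\le-(1-p)k_-\|\xi\|^2 .
\end{equation}

\medskip
\textit{Proof of Theorem \ref{T:main}:} Let $\Phi(x)=\frac{\alpha}{2-p}\|x\|^{2-p}+\frac\beta2\|x\|^2$, and let $\Psi$ be its convex conjugate. Both are $C^1$, with $\nabla\Phi=\phi_1$ and $\nabla\Psi=\psi$. Consider
\[
V(x,y)=\Phi(x)-x^Ty+2(1+\eta)\Psi(y).
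\]
Young's inequality $x^Ty\le2\Phi(x/2)+2\Psi(y)$ gives $V\ge\Phi(x)-2\Phi(x/2)+2\eta\Psi(y)$. Hence $V$ is positive definite and radially unbounded. With $q$ as in Lemma \ref{L:key},
\[
\nabla_xV=w,\qquad\nabla_yV=(1+\eta)q+\eta x=2(1+\eta)\big(\psi(y)-x\big)+(1+2\eta)x .
\]
The last expression and the Lipschitz property of $\psi$ give
\[
\beta\|\nabla_yV\|\le2(1+\eta)\|w\|+(1+2\eta)\|\xi\| .
\]

Consider a time at which $x\ne0$. We have $\dot x=-k_1Hw+\Delta_1\xi$ and $\beta\|\xi\|\le\|\phi_2\|$. Thus \eqref{eq:cl2} can be written as
\[
\dot z=-k_2\phi_2+d+d',\qquad\|d\|\le\bar\delta\|\phi_2\|,\qquad\|d'\|\le\beta\nu k_1\|w\|,
\]
where $d=\Delta_2\phi_2+\Delta_3\Delta_1\xi$ and $d'=-k_1\Delta_3Hw$. Now $k_1\dot V=k_1w^T\dot x+(\nabla_yV)^T\dot z$. By \eqref{eq:key}, \eqref{eq:split} and \eqref{eq:xterm},
\[
k_1\dot V\le-\big[gk_1^2-(1+\eta)(k_++2\nu k_1)\big]\|w\|^2+k_1\big[\delta_1+(1+2\eta)\nu\big]\|w\|\|\xi\|-\eta(1-p)k_-\|\xi\|^2 .
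\]
Condition \eqref{eq:gen} says that this quadratic form in $(\|w\|,\|\xi\|)$ is negative definite. Hence, for some $\gamma>0$,
\begin{equation}\label{eq:dec}
\dot V\le-\gamma N^2,\qquad N^2=\|w\|^2+\|\xi\|^2 .
\end{equation}

At almost every time with $x=0$ we have $\dot x=0$. Then $Hz=0$, so $z=0$ and $\nabla V=0$. Thus \eqref{eq:dec} holds almost everywhere.

Finally, $\Phi(x)\le\|x\|\|\xi\|$, $\Psi(y)\le\|y\|\|\psi(y)\|$ and $\|y\|\le\sqrt2N$. The growth bound on $\psi$ then gives $V\le CN^{(2-p)/(1-p)}$ for a constant $C$. Consequently
\[
\dot V\le-\gamma'V^{1-p/(2-p)},
\]
where $\gamma'>0$ depends only on the controller and on the constants of Assumption \ref{A:1}. So $V$ is nonincreasing, and it vanishes after the time $\frac{2-p}{p\gamma'}V(0)^{p/(2-p)}$. This proves that the loop is RFTS.

To see that gains exist, take $\eta=1$ and use \eqref{eq:rule}. Its first inequality makes the last term of \eqref{eq:gen} smaller than $gk_1^2/2$. Its second inequality gives $gk_1^2\ge8\nu k_1+4k_+$. Hence \eqref{eq:gen} holds. If $\delta_3=0$, taking the infimum over $\eta$ in \eqref{eq:gen} gives \eqref{eq:suf}. \hfill$\square$

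\medskip
\textit{Proof of Theorem \ref{T:nec}:} If $k_2\le\delta_2$, take $H=gI$, $\Delta_1=0$ and $\Delta_2=k_2I$. Every point with $x\neq0$ and $z=k_1\phi_1(x)$ is then an equilibrium.

For the other case it suffices to treat $n=2$, since $H$ can be extended by $gI$ and the $\Delta_i$ by zero. Let $H,\Delta_1,\Delta_2$ be complex numbers and $K=k_2-\Delta_2$. For $R,\Omega>0$ put $\varphi=\alpha R^{-p}+\beta$, and let $\mu$ be the value of \eqref{eq:mu} on $\|x\|=R$. Note that $\mu\to1$ as $R\to\infty$. Consider
\[
x(t)=R\exp(\ii\Omega\varphi t),\qquad z(t)=\frac{\ii\mu K}{\Omega}\,\xi(t).
\]
Here $\xi=\varphi x$, $\dot x=\ii\Omega\xi$ and $\phi_2=\mu\varphi\xi$. So \eqref{eq:cl2} holds, and \eqref{eq:cl1} is equivalent to
\begin{equation}\label{eq:orbit}
H\Big(k_1-\frac{\ii\mu K}{\Omega}\Big)=\Delta_1-\ii\Omega .
\end{equation}
Choose $\Delta_1=\delta_1$ and $\Delta_2=-\delta_2$, and define $H$ by \eqref{eq:orbit}. Then $K=k_+$ and
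\begin{equation}\label{eq:ReH}
{\rm Re}\,H=\frac{k_1\delta_1+\mu K}{k_1^2+\mu^2K^2/\Omega^2}.
\end{equation}
By \eqref{eq:nec}, $R$ can be fixed so that $gk_1^2<k_1\delta_1+\mu K$. As $\Omega$ goes from $0$ to $\infty$, the quotient \eqref{eq:ReH} goes from $0$ to a limit larger than $g$. Some $\Omega$ therefore gives ${\rm Re}\,H=g$. \hfill$\square$

\begin{rem}\label{R:h}
Let $n\ge2$ and $\delta_3>0$, and take $\Delta_3=\ii\delta_3$ in this construction. Since $\Delta_3\dot x=-\delta_3\Omega\xi$, the only change is that $K=k_2+\delta_2+\delta_3\Omega/(\mu\varphi)$. Now \eqref{eq:ReH} takes every positive value. Without a bound $\bar h$, no gains are robustly stabilizing.
\end{rem}

\medskip
\textit{Proof of Theorem \ref{T:pure}, Sufficiency:} We work with \eqref{eq:cl}, where now $\|x\|=\|\xi\|^2$ and $\phi_2=e/2$ with $e=x/\|x\|$. The hypothesis is $k_->0$ and $gk_1^2>\frac9{10}k_+$. Define
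\[
U=\tfrac23\|x\|^{3/2}-x^Ty,\qquad\vartheta=\frac{U}{\|y\|^3},\qquad\lambda(\vartheta)=\tfrac95+\min\big\{\max\{\vartheta,0\},\tfrac9{20}\big\}\in\big[\tfrac95,\tfrac94\big].
\]
By Young's inequality, $\vartheta\ge-\frac13$. Let $q=\lambda(\vartheta)\|y\|y-x$, with $q=-x$ if $y=0$. We claim that, for $x\ne0$,
\begin{equation}\label{eq:key2}
\|q\|-q^Te\le\tfrac{18}5\|w\|^2 .
\end{equation}

This is clear for $y=0$. Otherwise let $r=\|y\|/\|\xi\|$ and $e'=y/\|y\|$. Then $\vartheta=\frac23r^{-3}-r^{-2}e^Te'$. Apply Lemma \ref{L:alg} to $Q=5q/(9\|x\|)$, for which
\[
\mu=\tfrac59,\qquad j=\tfrac5{18}\lambda r\in\big[\tfrac12r,\tfrac58r\big].
\]
Condition (a) reads $\frac13\le j\le\frac53$. It can fail in only two ways.
\begin{itemize}
\item If $j>\frac53$, then $r>\frac83$ and $\vartheta\le\frac54r^{-2}$. Hence $2jr=\frac59\lambda r^2\le r^2+\frac{25}{36}$, and (c) holds.
\item If $j<\frac13$, then $r<\frac23$ and $j+r<1$. With $b=1/r>\frac32$, the remaining inequality in (b) is $\lambda\ge\frac94-\frac45(b-\frac94)^2$. This concave function of $b$ is at most $\frac94$. It also lies below its tangent $\frac95+\frac65(b-\frac32)$ at $b=\frac32$. Since $\vartheta\ge\frac23b^2(b-\frac32)\ge\frac32(b-\frac32)$, condition (b) holds.
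\end{itemize}
This proves \eqref{eq:key2}.

Choose $\eta>0$ with $gk_1^2>\frac9{10}(1+\eta)k_+$, and set
\[
V=\|y\|^3F(\vartheta),\qquad F(\vartheta)=\exp\int_0^\vartheta\frac{3\,da}{(1+\eta)\lambda(a)+3a},\quad\vartheta\ge-\tfrac13 .
\]
The denominator is at least $\frac45$. For $\vartheta\ge\frac9{20}$, $F$ is a positive multiple of $\vartheta+\frac34(1+\eta)$. So $F'$ has a positive lower bound. Also, near any point with $y=0$ and $x\neq0$, $V$ is a multiple of $U+\frac34(1+\eta)\|y\|^3$. Thus $V$ extends to a positive $C^1$ function outside the origin.

Since $V(a^2x,ay)=a^3V(x,y)$ for $a>0$, the function $V$ is $C^1$ at the origin as well, with zero gradient. It also lies between two positive multiples of $N^3$, with $N$ as in \eqref{eq:dec}. The identity $3F=[(1+\eta)\lambda+3\vartheta]F'$ gives
\[
\nabla_xV=F'w,\qquad\nabla_yV=F'\big[(1+\eta)q+\eta x\big].
\]
By \eqref{eq:split}, \eqref{eq:xterm} and \eqref{eq:key2}, for $x\ne0$,
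\[
k_1\dot V\le-F'\Big\{\big[gk_1^2-\tfrac9{10}(1+\eta)k_+\big]\|w\|^2+\tfrac\eta2k_-\|\xi\|^2\Big\}.
\]
The times with $x=0$ are treated as in the proof of Theorem \ref{T:main}. Hence $\dot V\le-\gamma V^{2/3}$ almost everywhere for some $\gamma>0$, and the loop is RFTS.

\medskip
\textit{Proof of Theorem \ref{T:pure}, Necessity:} If $k_2\le\delta_2$, the equilibrium in the proof of Theorem \ref{T:nec} applies, with $d(t)$ affine. Suppose now that $gk_1^2<\frac9{10}k_+$. As before it suffices to treat $n=2$. Take $\Delta_2=-\delta_2I$, so that $\dot y=-\epsilon e$ with $\epsilon=k_+/(2k_1)$. We construct a periodic path along which $x$ alternates between the two sides of the origin, and then read off $H$.

For $U>0$ and $b\in\R$, let $s(U,b)$ be the positive root of $\frac23s^3-bs^2=U$. It is unique and smooth, because $\frac23s-U/s^2$ has a positive derivative in $s$ and maps $(0,\infty)$ onto $\R$. As $U\downarrow0$, we have $s(U,1)\downarrow\frac32$ and $s(U,-1)\downarrow0$.

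For $U_0>0$ and a $1$-periodic function $e(\tau)\in\mathbb{C}$ with $|e|=1$, define
\[
\mathcal I(\gamma)=\int_0^1\big[\epsilon s_0^2-\gamma k_1|s_0e-1|^2\big]d\tau,\qquad s_0=s(U_0,{\rm Re}\,e).
\]
If $e=1$ during half of the period and $e=-1$ during the other half, then as $U_0\downarrow0$,
\[
\mathcal I(g)\to\tfrac12\big[\tfrac94\epsilon-\tfrac54gk_1\big]=\frac5{8k_1}\Big(\frac9{10}k_+-gk_1^2\Big)>0 .
\]
Fix $U_0$ so small that $\mathcal I(g)>0$. Then replace the two jumps of $e$ by short half-turns along the unit circle. This gives a smooth $e$ with $e(\tau+\frac12)=-e(\tau)$ for which $\mathcal I(g)>0$ still holds. Since $s_0e\ne1$, there is $\bar\gamma>g$ with $\mathcal I(\bar\gamma)<0$.

For $T>0$ put $y(\tau)=1-\epsilon T\int_0^\tau e$. This function is $1$-periodic because $e$ has zero mean. Consider the scalar equation
\[
\frac{dU}{d\tau}=T\big[\epsilon s^2-\gamma k_1|se-y|^2\big],\qquad s=s\big(U,{\rm Re}(\bar ye)\big),\qquad U(0)=U_0 .
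\]
For small $T$ and all $\gamma\in[g,\bar\gamma]$, its solution is positive on $[0,1]$. Moreover $U(1)-U_0=T\mathcal I(\gamma)+O(T^2)$, uniformly in $\gamma$. Fix such a $T$ for which this difference is positive at $g$ and negative at $\bar\gamma$. By continuity, some $\gamma\in(g,\bar\gamma)$ gives $U(1)=U_0$, so that $U$ is periodic.

Set $t=T\tau$, $x=s^2e$ and $z=k_1y$. These functions are smooth and periodic, and $x\ne0$. They satisfy \eqref{eq:cl2}, and $\frac23\|x\|^{3/2}-x^Ty=U$. Differentiating the last identity in $t$ gives $w^T\dot x+\epsilon s^2=\dot U$, that is,
\[
w^T\dot x=-\gamma k_1\|w\|^2 .
\]
Also $w\ne0$, since $w=0$ would give $U=-\frac13\|y\|^3\le0$. The complex quotient $H(t)=-\dot x/(k_1w)$ is therefore smooth and periodic, satisfies \eqref{eq:cl1}, and has ${\rm Re}\,H=\gamma>g$. The corresponding perturbation in \eqref{eq:pure} has $\dot d=-Le(t/T)$. \hfill$\square$

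\medskip
\textit{Proof of Theorem \ref{T:ball}:} Write
\[
S=\sigma_++\sigma_-,\qquad D=\sigma_+-\sigma_-,\qquad\tau=D/S\in(0,1),\qquad\chi=\tfrac12(\tau+\tau^{-1}).
\]
From $k_\pm=(1\mp\rho)\sigma_\pm^2$ we obtain
\begin{equation}\label{eq:param}
k_2=\tfrac12SD(\chi-\rho),\qquad\delta_2=\tfrac12SD(1-\rho\chi).
\end{equation}

1) Take $n=2$; in higher dimensions extend $H$ by $I$. Use \eqref{eq:orbit} with $\Delta_1=0$ and $\Omega=\sqrt\mu\,\Omega_0$, where $\Omega_0^2=(1-\rho^2)\sigma_+\sigma_-$. It becomes
\begin{equation}\label{eq:disc}
\Omega_0^2H^{-1}+\Delta_2=k_2+\ii\Omega_0k_1/\sqrt\mu .
\end{equation}
Let $|H-1|\le\rho$ and $|\Delta_2|\le\delta_2$. The left side of \eqref{eq:disc} then fills the disc with centre $m_0=\Omega_0^2/(1-\rho^2)$ and radius $r_0=\rho m_0+\delta_2$. We have
\[
(k_2-m_0)^2-r_0^2=\big(k_--(1+\rho)m_0\big)\big(k_+-(1-\rho)m_0\big)=-\Omega_0^2D^2 .
\]
So \eqref{eq:disc} is solvable if $k_1/\sqrt\mu\le D$. Since $k_1<D$, this holds for large $R$.

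2) The hypotheses are strict inequalities, so we may increase $\delta_2$ slightly and assume $\delta_2>0$. Put
\[
\kappa=\frac{S^2-D^2}{2D},\qquad\omega=k_1\xi-z,\qquad a=\omega+\kappa\xi,\qquad q_0=\xi-\frac2D\omega,
\]
and consider
\[
V=\tfrac12(k_1+\kappa)\|\xi\|^2-\xi^Tz+\tfrac1D\|z\|^2 .
\]
This form is positive definite because $k_1>D$. Its gradients are $\nabla_\xi V=a$ and $\nabla_zV=q_0+2(k_1/D-1)\xi$.

For $x\ne0$ we have $\dot\xi=-c\J H\omega$ and $\dot z=c(-k_2\xi+\Delta_2\xi)$. Hence
\[
\frac{\dot V}{c}\le-(\J a)^T\omega+\rho\|\J a\|\|\omega\|-k_2q_0^T\xi+\delta_2\|q_0\|\|\xi\|-2\Big(\frac{k_1}D-1\Big)k_-\|\xi\|^2 .
\]
Define
\[
A_1=a^T\omega,\quad A_2=\tfrac12\big(\tau\|a\|^2+\tau^{-1}\|\omega\|^2\big),\quad B_1=q_0^T\xi,\quad B_2=\tfrac12\big(\tau\|q_0\|^2+\tau^{-1}\|\xi\|^2\big).
\]
Expanding in $\xi$ and $\omega$ gives
\begin{align*}
A_1&=\|\omega\|^2+\kappa\,\xi^T\omega=\tfrac12SD(B_2-\chi B_1),\\
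A_2&=\chi\|\omega\|^2+\tau\kappa\,\xi^T\omega+\tfrac12\tau\kappa^2\|\xi\|^2=\tfrac12SD(\chi B_2-B_1).
\end{align*}
With \eqref{eq:param}, these identities yield $-A_1+\rho A_2-k_2B_1+\delta_2B_2=0$.

Let $m=1/\mu(x)\in(1,\frac1{1-p}]$. Since $\Pi a=\Pi\omega=-\Pi z$,
\[
(\J a)^T\omega=A_1+(m-1)\|\Pi z\|^2,\qquad\|\J a\|\|\omega\|\le A_2+\tfrac\tau2(m^2-1)\|\Pi z\|^2 .
\]
Also $\|q_0\|\|\xi\|=B_2-\frac1{2\tau}(\tau\|q_0\|-\|\xi\|)^2$. Therefore
\[
\frac{\dot V}{c}\le-(m-1)\Big(1-\rho\tau\frac{m+1}2\Big)\|\Pi z\|^2-\frac{\delta_2}{2\tau}\big(\tau\|q_0\|-\|\xi\|\big)^2-2\Big(\frac{k_1}D-1\Big)k_-\|\xi\|^2 .
\]
The first term is nonpositive by \eqref{eq:range}. The sum of the other two is continuous and homogeneous of degree two in $(\xi,z)$, and it is negative outside the origin. So $\dot V\le-\gamma cV$ for some $\gamma>0$. Since $c\ge\alpha(1-p)(\|\xi\|/\alpha)^{-p/(1-p)}$, there is $\gamma'>0$ such that
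\[
\frac{d}{dt}V^{p/(2-2p)}\le-\gamma'\qquad\text{almost everywhere on }\{x\ne0\}.
\]

Suppose that $x(t_0)=0$ and $z(t_0)\ne0$. By \eqref{eq:cl1}, $z(t_0)^T\dot x>0$ almost everywhere near $t_0$, so this zero of $x$ is isolated. As $V$ is continuous, the last inequality can thus be integrated over any interval on which $(x,z)\ne0$. It follows that $V$ decreases to zero in a time bounded in terms of $V(0)$, and that it cannot become positive again.

The right side of \eqref{eq:range} is at least $\frac23$, and $\tau<1$. So \eqref{eq:range} holds for $\rho\le\frac23$. If $\delta_2=0$, then $\rho\chi=1$ by \eqref{eq:param}. In that case $\rho\tau=1-\sqrt{1-\rho^2}$, which is smaller than $\frac23$ for $\rho<\frac{2\sqrt2}3$.

3) The first claim is Theorem \ref{T:main} with $g=1-\rho$. For the second, \eqref{eq:param} gives $\rho\chi\le1$. If \eqref{eq:range} fails, then $\frac23\le\rho\tau\le2\tau^2/(1+\tau^2)$, so $\tau\ge1/\sqrt2$. Hence $\sigma_+/D=(1+\tau)/(2\tau)\le(1+\sqrt2)/2$. \hfill$\square$

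\end{document}
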